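\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]

\newcommand{\CC}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ii}{\mathrm{i}}

\title{A short proof of the eigenvalue recovery criterion for partial observations of a single affine trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Cheng and Tang. The theorem tells which eigenvalues of a finite-dimensional, discrete-time affine system can be recovered from noiseless samples of one trajectory at a fixed set of coordinates. As in the original, the system matrix, the initial state and the set of coordinates are arbitrary. Each direction of the proof tests the data against one explicit polynomial. Apart from the Jordan form, which occurs in the statement, we use only division with remainder and the Taylor expansion of a polynomial. The same computation gives the multiplicities of the recovered eigenvalues. It also treats uniformly sampled continuous-time systems, diagonalizable or not, under two non-aliasing assumptions, neither of which can be dropped.
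\end{abstract}

\section{Introduction}

Diffusions on networks, random walks and compartmental models evolve by linear rules, whose eigenvalues govern stability and rates of decay. Often the rule is unknown, the experiment can be run only once, and sensors are available at only a few sites. Dynamical sampling asks what can be learned by reading these sensors repeatedly. The model considered here is
\begin{equation}\label{system}
x_{t+1}=Ax_t+c,\qquad x_0=b,\qquad t=0,1,2,\dots,
\end{equation}
where $A\in\CC^{d\times d}$ and $b,c\in\CC^d$ are all unknown, together with its continuous-time version
\begin{equation}\label{cont}
\dot x(t)=Ax(t)+c,\qquad x(0)=b.
\end{equation}
The sensors occupy a set $\Omega\subset\{1,\dots,d\}$, and $S_\Omega$ is the orthogonal projection onto these coordinates.

\begin{problem}\label{problem}
Which eigenvalues of $A$ can be computed from the exact samples $S_\Omega x_t$, $t=0,1,\dots$, and how does the answer depend on $\Omega$, $b$ and $c$?
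\end{problem}

Cheng and Tang \cite{CT} solved Problem \ref{problem} for an arbitrary matrix $A$. Taking differences reduces it to the case $c=0$, which is the subject of their main theorem \cite[Theorem 1]{CT}. The samples determine a minimal annihilating polynomial $q$, and an eigenvalue fails to be a root of $q$ exactly when either of two equivalent orthogonality conditions on Krylov spaces holds. Our purpose is to prove this theorem more simply.

\subsection{Summary of contributions}

Let $c=0$, let $\lambda$ be an eigenvalue of $A$ with spectral projection $P$, and put
\[
\mu_k=S_\Omega(A-\lambda I)^kPb,\qquad k=0,1,\dots.
\]
Both orthogonality conditions say that all the $\mu_k$ vanish. Let $f$ be the characteristic polynomial of $A$ with the factors $z-\lambda$ removed. If all the $\mu_k$ vanish, then $f$ annihilates the data, so $q$ divides $f$ and $q(\lambda)\ne0$. Otherwise there is a last nonzero term $\mu_m$, and testing the data against $(z-\lambda)^mqf$ gives
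\[
q(\lambda)f(\lambda)\mu_m=0,
\]
so $q(\lambda)=0$. The complete proof, starting from the definitions of \cite{CT}, consists of Proposition \ref{data} and the two claims under Theorem \ref{main}.

The rest of the paper shows that nothing is lost on this shorter route. We derive the multiplicities of the roots and the Hankel system for $q$ (Proposition \ref{mult}), the description of universal sampling sets (Theorem \ref{universal}), and the case $c\neq0$ (Theorem \ref{affine}). These statements are known. In continuous time, Theorem \ref{conttheorem} removes the diagonalizability assumption of \cite[Theorem 4]{CT} and adds two non-aliasing assumptions. Example \ref{alias} shows that these are needed even for diagonalizable matrices.

\subsection{Related work}

\paragraph{Connection to earlier proofs in dynamical sampling}
Aldroubi and Krishtal \cite{AK} introduced the polynomial $q$ in this setting and found its roots for diagonalizable $A$ and almost every $b$. Proposition \ref{data} is in substance due to them \cite[Section 2]{AK}, and we reprove it. The proof in \cite{CT} rests on three lemmas in an appendix. It factors the minimal polynomial of $b$ into coprime parts, one for each generalized eigenspace, deduces a corresponding factorization of $q$, and then analyzes each factor. We need neither factorization.

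For full observations, $S_\Omega=I$, the criterion appears in the work of Aldroubi, D\'iaz Mart\'in and Medri \cite[Lemma 4.3]{ADM}, who also use a polynomial vanishing at the other eigenvalues. The closest recent work is that of Oussa \cite{Ou}. Working on the cyclic space of the trajectory, he determines the Jordan orders that survive partial observation, and he recovers them using two sampling clocks. The formula in Proposition \ref{mult}(a) is a result of this kind and is also implicit in the proof in \cite{CT}, so we claim no priority for it. We have seen the relevant section of \cite{Ou} only in excerpts and therefore make no line-by-line comparison with it.

\paragraph{Connection to linear systems theory}
The theorem can also be deduced from classical theory, in at least three ways.
\begin{itemize}
\item Sum the samples to the rational function $S_\Omega(zI-A)^{-1}b$, show that $q$ is its reduced denominator, and find its poles from the partial fraction expansion of the resolvent \cite[Chapter I, \S5]{Kato}. The $\mu_k$ are the coefficients of the principal part at $\lambda$.
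\item Following Kalman \cite{Kal}, divide the Krylov space by its unobservable part, identify $q$ with the minimal polynomial of the induced map, and show that $P$ descends to the spectral projection of that map.
\item Write $P$ as a polynomial in $A$ by B\'ezout's identity or the Chinese remainder theorem \cite[\S6.8]{HK}. Then decide whether $q$ divides that polynomial, using the fact that $q$ divides the characteristic polynomial.
\end{itemize}
These deductions are short once the theory is granted. Each of them must still unwind the definitions, as we do in Proposition \ref{data} and Claim 1. Each then relies on a structural result to exclude cancellation between different eigenvalues in the samples. In our proof this step is the single evaluation \eqref{key}. We form no series or quotient, invert no polynomial in $A$, and never need to know that $P$ preserves the Krylov space.

\paragraph{Connection to Prony's method and elementary linear algebra}
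Removing modes with a polynomial that vanishes on them is the idea behind Prony's method; see \cite{PP}. Our test polynomial is adapted from the textbook proof that generalized eigenvectors for distinct eigenvalues are linearly independent, as given by Axler \cite{Ax}. There one applies $A-\lambda I$ repeatedly and stops at the last nonzero vector, which is an eigenvector. That eigenvector may be invisible on $\Omega$, so we stop at the last vector that the sensors can see. It need not be an eigenvector, but its samples behave like those of one, and this is enough.

\subsection{Notation}

We write $[d]=\{1,\dots,d\}$ and let $e_1,\dots,e_d$ be the standard basis of $\CC^d$. The inner product is linear in its first argument, a star denotes the adjoint, and $\ii$ is the imaginary unit. The set $\Omega\subset[d]$ is arbitrary but fixed, and we abbreviate $S=S_\Omega$. The Krylov spaces are
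\[
\K_r(A,b)=\operatorname{span}\{A^tb:0\le t<r\},\qquad \K_\infty(A,b)=\operatorname{span}\{A^tb:t\ge0\}.
\]

\subsection{Preliminaries}

Let $\lambda_1,\dots,\lambda_n$ be the distinct eigenvalues of $A$, and fix a Jordan decomposition
\begin{equation}\label{jordan}
A=UJU^{-1},\qquad J=\operatorname{diag}(\lambda_1I+N_1,\dots,\lambda_nI+N_n),
\end{equation}
where $N_s$ is nilpotent of size $h_s$. Let $P(\lambda_s;J)$ be the orthogonal projection onto the coordinates of the $s$th block, and put $P(\lambda_s;A)=UP(\lambda_s;J)U^{-1}$. For $v\in\CC^d$ we write $(v)_s=P(\lambda_s;J)v$. When $N_s$ acts on $\CC^d$, it is padded with zeros.

Once an index $s$ is fixed, we set
\[
\lambda=\lambda_s,\qquad P=P(\lambda_s;A),\qquad f(z)=\prod_{j\ne s}(z-\lambda_j)^{h_j}.
\]
Clearly $f(\lambda)\ne0$. Reading \eqref{jordan} block by block gives
\begin{equation}\label{blocks}
AP=PA,\qquad (A-\lambda I)^kPv=UN_s^k(U^{-1}v)_s,\qquad f(A)=f(A)P.
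\end{equation}
The last identity holds because, for $j\neq s$, the $j$th block of $f(J)$ contains the factor $N_j^{h_j}=0$.

\begin{definition}[\cite{AK,CT}]\label{def}
Let $r_S^A$ be the least degree of a monic polynomial $a$ with $Sa(A)=0$. A polynomial $p$ is \emph{$(S,A,b)$-annihilating} if $Sp(A)$ vanishes on $\K_{r_S^A}(A,b)$. We write $q_{S,b}^A$ for a monic $(S,A,b)$-annihilating polynomial of least degree.
\end{definition}

Such an $a$ exists because the powers of $A$ are linearly dependent, and $a$ is itself annihilating. The uniqueness of $q_{S,b}^A$ is part of Proposition \ref{data}.

\subsection{Solution formulas for affine systems}

Subtracting consecutive equations in \eqref{system} gives
\begin{equation}\label{diff}
x_{t+1}-x_t=A^t\big((A-I)b+c\big).
\end{equation}
Differentiating \eqref{cont} shows that $\dot x(t)=e^{tA}(Ab+c)$. Integrating over $[t,t+1]$, we obtain
\begin{equation}\label{contdiff}
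x(t+1)-x(t)=e^{tA}\gamma(A)(Ab+c),\qquad \gamma(z)=\int_0^1e^{\tau z}\,d\tau.
\end{equation}
The entire function $\gamma$ vanishes exactly at the nonzero integer multiples of $2\pi\ii$.

\section{Main Results}

\subsection{Discrete-time affine dynamical systems}

\subsubsection{Case $c=0$.}

Here the samples are $y_t=SA^tb$, and we write $q=q_{S,b}^A$. We first express Definition \ref{def} in terms of the samples alone.

\begin{proposition}\label{data}
For a polynomial $p(z)=\sum_kp_kz^k$, the following are equivalent:
\begin{itemize}
\item[(a)] $p$ is $(S,A,b)$-annihilating;
\item[(b)] $\sum_kp_ky_{t+k}=0$ for all $t\ge0$;
\item[(c)] $q$ divides $p$.
\end{itemize}
In particular, $q$ is unique and depends only on the sequence $(y_t)_{t\ge0}$.
\end{proposition}

\begin{proof}
The sum in (b) equals $u_t:=SA^tp(A)b$, and (a) says that $u_t=0$ for $t<r_S^A$. With $a$ as in Definition \ref{def}, the identity $Sa(A)A^tp(A)b=0$ is a monic linear recurrence of order $r_S^A$ for $(u_t)$. Hence (a) and (b) are equivalent. The polynomials satisfying (b) form a vector space closed under multiplication by $z$, and $q$ is a nonzero element of least degree. By division with remainder, they are exactly the multiples of $q$.
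\end{proof}

We can now prove the main theorem of \cite{CT}.

\begin{theorem}[{\cite[Theorem 1]{CT}}]\label{main}
Let $A\in\CC^{d\times d}$ have the Jordan decomposition \eqref{jordan}, and let $b\in\CC^d$ and $\Omega\subset[d]$. The samples $S_\Omega A^tb$, $t\ge0$, determine $q_{S_\Omega,b}^A$. Moreover, for each $s\in[n]$ these conditions are equivalent:
\begin{itemize}
\item[(1)] $q_{S_\Omega,b}^A(\lambda_s)\ne0$;
\item[(2)] $(U^{-1}b)_s\perp\K_\infty\big(N_s^*,(U^*e_i)_s\big)$ for every $i\in\Omega$;
\item[(3)] $P(\lambda_s;A)^*e_i\perp\K_\infty(A,b)$ for every $i\in\Omega$.
\end{itemize}
\end{theorem}

\begin{proof}
The first assertion is contained in Proposition \ref{data}. Fix $s$ and put $\mu_k=S(A-\lambda I)^kPb$ for $k\geq0$. By \eqref{blocks}, $\mu_k=0$ for $k\ge h_s$. By linearity,
\begin{equation}\label{taylor}
Sp(A)Pb=\sum_k\alpha_k\mu_k\qquad\text{whenever}\qquad p(z)=\sum_k\alpha_k(z-\lambda)^k.
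\end{equation}

\begin{itemize}
\item \emph{Claim 1: each of (2) and (3) says that all the $\mu_k$ vanish.}

For $i\in\Omega$, taking adjoints and using \eqref{blocks} gives
\[
\big\langle (U^{-1}b)_s,\,(N_s^*)^k(U^*e_i)_s\big\rangle=\langle\mu_k,e_i\rangle=\big\langle (A-\lambda I)^kb,\,P^*e_i\big\rangle .
\]
The claim follows, since the vectors $(A-\lambda I)^kb$ span $\K_\infty(A,b)$.

\item \emph{Claim 2: all the $\mu_k$ vanish if and only if $q(\lambda)\ne0$.}

If they all vanish, then $SA^tf(A)b=SA^tf(A)Pb=0$ for every $t$, by \eqref{blocks} and \eqref{taylor}. So $q$ divides $f$ by Proposition \ref{data}, and $q(\lambda)\ne0$.

Otherwise let $\mu_m$ be the last nonzero term, and take $p=(z-\lambda)^mqf$. Then
\begin{equation}\label{key}
0=Sp(A)b=Sp(A)Pb=q(\lambda)f(\lambda)\mu_m .
\end{equation}
The first equality holds because $q$ divides $p$, and the second because $f$ divides $p$. The third is \eqref{taylor}, in which $\alpha_k=0$ for $k<m$ and $\mu_k=0$ for $k>m$. As $f(\lambda)\mu_m\ne0$, we get $q(\lambda)=0$.\qedhere
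\end{itemize}
\end{proof}

\begin{remark}
If $A$ is diagonalizable, only $\mu_0$ can be nonzero, so $\lambda$ is a root of $q$ exactly when $SPb\ne0$. In general the later terms matter. For $A=\left(\begin{smallmatrix}\lambda&0\\1&\lambda\end{smallmatrix}\right)$, $b=e_1$ and $\Omega=\{2\}$, we have $\mu_0=0$ and $\mu_1=e_2$.
\end{remark}

\begin{remark}
An eigenvalue that is not a root of $q$ cannot be found from these samples by any other method. Indeed,
\[
(A+\delta P)^tb-A^tb=\big((A+\delta I)^t-A^t\big)Pb,
\]
and by \eqref{taylor} this vector lies in $\ker S$ when all the $\mu_k$ vanish. For every $\delta\ne0$, the matrix $A+\delta P$ then produces the same samples as $A$, although $\lambda$ is not one of its eigenvalues.
\end{remark}

The factorization of $q$, from which the proof in \cite{CT} starts, now comes out as a by-product. We record it together with the Hankel system of \cite[Proposition 1]{CT}.

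\begin{proposition}\label{mult}
In the setting of Theorem \ref{main}, the following hold.
\begin{itemize}
\item[(a)] Let $\nu_s\ge0$ be the least integer such that $S(A-\lambda_sI)^kP(\lambda_s;A)b=0$ for all $k\ge\nu_s$. Then $q(z)=\prod_{s=1}^n(z-\lambda_s)^{\nu_s}$.
\item[(b)] Write $q(z)=z^r+\sum_{k<r}q_kz^k$, and suppose that $r\ge1$. The block Hankel matrix $H=(y_{t+k})_{0\le t,k<r}$ has full column rank, and $(q_0,\dots,q_{r-1})$ is the only solution of
\[
\sum_{k<r}q_ky_{t+k}=-y_{t+r},\qquad t=0,\dots,r-1.
\]
\end{itemize}
\end{proposition}

\begin{proof}
(a) Fix $s$ and let $\nu=\nu_s$. By \eqref{blocks} and \eqref{taylor}, $SA^t(A-\lambda I)^\nu f(A)b=0$ for all $t$, so $q$ divides $(z-\lambda)^\nu f$. Thus every root of $q$ is an eigenvalue, and $q=(z-\lambda)^\ell g$ with $g(\lambda)\ne0$ and $\ell\le\nu$. If $\ell<\nu$, then $p=(z-\lambda)^{\nu-1}gf$ is a multiple of both $q$ and $f$. The computation \eqref{key} gives $g(\lambda)f(\lambda)\mu_{\nu-1}=0$, contrary to the minimality of $\nu$.

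(b) The coefficients of $q$ solve the system by Proposition \ref{data}. A vector in $\ker H$ is the coefficient vector of a polynomial $p$ of degree less than $r$ for which $u_t=SA^tp(A)b$ vanishes when $t<r$. The identity $SA^tq(A)p(A)b=0$ is a monic recurrence of order $r$ for $(u_t)$, so all the $u_t$ vanish. Hence $q$ divides $p$, and $p=0$.
\end{proof}

\paragraph{Universal choices of $\Omega$}
An eigenvalue is never recovered if $b$ has no component in its generalized eigenspace. It is natural to ask for which $\Omega$ this is the only obstruction.

\begin{definition}[\cite{CT}]
The set $\Omega$ is \emph{universal} for $A$ if every eigenvalue of $A$ is a root of $q_{S_\Omega,b}^A$ whenever $P(\lambda_s;A)b\ne0$ for all $s\in[n]$.
\end{definition}

Let $\Pi_s$ be the orthogonal projection onto $\ker(J-\lambda_sI)$. These projections are called the penthouse family of $J$ in \cite{CT}. The equivalence of (2) and (3) below is the observability test of Hautus \cite{Ha}; see also \cite[Theorem 2.6]{ACMT}. We include its usual proof.

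\begin{theorem}[{\cite[Theorem 2]{CT}}]\label{universal}
For $A$ as in \eqref{jordan} and $\Omega\subset[d]$, these conditions are equivalent:
\begin{itemize}
\item[(1)] $\Omega$ is universal for $A$;
\item[(2)] $\sum_{i\in\Omega}\K_\infty(A^*,e_i)=\CC^d$;
\item[(3)] for each $s\in[n]$, the vectors $\Pi_sU^*e_i$, $i\in\Omega$, span the range of $\Pi_s$.
\end{itemize}
\end{theorem}

\begin{proof}
The orthogonal complement of the sum in (2) is the $A$-invariant space
\[
Z=\{v:SA^tv=0\text{ for all }t\ge0\},
\]
so (2) says that $Z=\{0\}$. For $u\in\ker(J-\lambda_sI)$ we have $\langle u,\Pi_sU^*e_i\rangle=\langle Uu,e_i\rangle$, so (3) says that $\ker S$ contains no eigenvector of $A$. An eigenvector in $\ker S$ lies in $Z$. Conversely, if the invariant space $Z\subset\ker S$ is nonzero, it contains an eigenvector. Hence (2) and (3) are equivalent.

By Theorem \ref{main}, $q(\lambda_s)\neq0$ exactly when $P(\lambda_s;A)b\in Z$. So $\Omega$ is universal if $Z=\{0\}$. Otherwise $Z$ contains an eigenvector $v$, say for $\lambda_s$. Let $b$ be the sum of $v$ and one eigenvector for each other eigenvalue. All spectral components of $b$ are nonzero and $q(\lambda_s)\ne0$, so $\Omega$ is not universal.
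\end{proof}

\subsubsection{Case $c\ne0$.}

We remove the forcing term by taking differences. This is the reduction used by Cheng and Tang, who credit the idea to \cite{DRS}.

\begin{theorem}[{\cite[Theorem 3]{CT}}]\label{affine}
Let $(x_t)$ solve \eqref{system}, and put $w=(A-I)b+c$. The samples $S_\Omega x_t$, $t\ge0$, determine $q_{S_\Omega,w}^A$. For each $s\in[n]$, conditions (1)--(3) of Theorem \ref{main} are equivalent with $w$ in place of $b$.
\end{theorem}

\begin{proof}
By \eqref{diff}, $SA^tw=Sx_{t+1}-Sx_t$. Apply Theorem \ref{main} to the initial state $w$.
\end{proof}

\subsection{Extension to continuous-time affine dynamical systems}

Suppose that the solution of \eqref{cont} is sampled at $t=0,1,2,\dots$, and put
\[
B=e^A,\qquad v=Ab+c,\qquad w=\gamma(A)v=(B-I)b+\gamma(A)c.
\]
By \eqref{contdiff}, the differences of the samples are $SB^tw$, so Theorem \ref{main} always applies to the pair $(B,w)$. We would like a criterion in terms of $A$, $b$ and $c$. The proof of Claim 2 supplies one without a Jordan decomposition of $B$, because it uses only the leading term of a Taylor expansion.

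\begin{theorem}\label{conttheorem}
Let $A$ be as in \eqref{jordan} and let $x$ solve \eqref{cont}. The samples $S_\Omega x(t)$, $t=0,1,\dots$, determine $q_{S_\Omega,w}^B$. Fix $s\in[n]$ and assume that
\begin{equation}\label{noalias}
e^{\lambda_j}\ne e^{\lambda_s}\ \text{ for all }j\ne s,\qquad\text{and}\qquad \lambda_s\notin2\pi\ii\,\mathbb Z\setminus\{0\}.
\end{equation}
Then these conditions are equivalent:
\begin{itemize}
\item[(1)] $q_{S_\Omega,w}^B(e^{\lambda_s})\ne0$;
\item[(2)] $(U^{-1}v)_s\perp\K_\infty\big(N_s^*,(U^*e_i)_s\big)$ for every $i\in\Omega$;
\item[(3)] $P(\lambda_s;A)^*e_i\perp\K_\infty(B,w)$ for every $i\in\Omega$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $q=q_{S,w}^B$. The first assertion is Proposition \ref{data} for $(B,w)$. Put $\mu_k=S(A-\lambda I)^kPv$. By Claim 1, (2) says that all the $\mu_k$ vanish. Condition (3) says that $Sp(B)Pw=0$ for every polynomial $p$. Expanding an entire function about $\lambda$, we get the analogue of \eqref{taylor}:
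\begin{equation}\label{conttaylor}
Sp(B)Pw=\sum_k\alpha_k\mu_k\qquad\text{whenever}\qquad p(e^z)\gamma(z)=\sum_k\alpha_k(z-\lambda)^k.
\end{equation}
So (2) implies (3).

Let $F(z)=\prod_{j\ne s}(z-e^{\lambda_j})^{h_j}$. Since $(e^{N_j}-I)^{h_j}=0$, we have $F(B)=F(B)P$, and \eqref{noalias} says that $F(e^\lambda)\gamma(\lambda)\ne0$. If (3) holds, then $SB^tF(B)w=0$ for all $t$. So $q$ divides $F$, and (1) holds.

If (2) fails, let $\mu_m$ be the last nonzero term and take $p=(z-e^\lambda)^mqF$. Since $e^z-e^\lambda=e^\lambda(z-\lambda)+\cdots$, formula \eqref{conttaylor} gives, as in \eqref{key},
\[
0=Sp(B)w=Sp(B)Pw=e^{m\lambda}q(e^\lambda)F(e^\lambda)\gamma(\lambda)\mu_m .
\]
Hence $q(e^\lambda)=0$, and (1) fails.
\end{proof}

For diagonalizable $A$, condition (2) reduces to $SP(\lambda b+c)=0$, which is condition (b) of \cite[Theorem 4]{CT}. That theorem is stated without \eqref{noalias}, but neither assumption can be omitted.

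\begin{example}\label{alias}
Take $c=0$ and $\Omega=\{1\}$.
\begin{itemize}
\item Let $A=\left(\begin{smallmatrix}0&-\pi\\ \pi&0\end{smallmatrix}\right)$ and $b=e_2$. The eigenvalues $\pm\pi\ii$ violate only the first assumption. The observed coordinate is $-\sin\pi t$, so all samples vanish and $q=1$. Yet $SPv=-\frac{\pi}{2}e_1$ for both eigenvalues.
\item Let $d=1$, $A=2\pi\ii$ and $b=1$, which violates only the second assumption. Then $w=0$ and $q=1$, while $SPv=2\pi\ii$.
\end{itemize}
In both cases $A$ is diagonalizable, (1) holds and (2) fails.
\end{example}

\section{Conclusion and future work}

The recovery criterion of Cheng and Tang follows from testing the samples against two polynomials, $f$ and $(z-\lambda)^mqf$. The same test gives the multiplicities and, under \eqref{noalias}, the continuous-time criterion for an arbitrary matrix. All of this concerns exact data, and we have not revisited the matrix pencil and ESPRIT algorithms or the experiments of \cite{CT}. Identity \eqref{key} singles out the vector $f(\lambda)\mu_m$ as the trace that $\lambda$ leaves in the samples. It would be interesting to know whether its norm is a useful guide for placing sensors when the data are noisy.

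\end{document}
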